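\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\rad}{rad}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\dep}{dep}
\DeclareMathOperator{\dist}{dist}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\begin{frontmatter}

\title{The exact worst-case error of random fixed points in Bayesian abstract fuzzy economies whose constraints depend on beliefs about the mean action}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study Bayesian abstract fuzzy economies with a standard Borel probability space of agents and a common convex, weakly compact action set $C$ in a separable Banach space. Each constraint has convex cuts which depend upper semicontinuously on the agent's conditional expectation of a bounded continuous statistic of the realized mean action. We prove that the least mean distance from actions to constraints has supremum exactly $(1-\alpha)\operatorname{rad}C$ over all such economies, where $\alpha$ is the largest mass of an agent and $\operatorname{rad}C$ is the Chebyshev radius. We obtain a similar formula for random variational inequalities on a simplex. We also construct Bayesian games with a large finite number of players, $m$ actions each and payoffs in $[0,1]$, in which every measurable profile has average ex ante regret at least $1-1/m-\delta$. The constant $1-1/m$ is optimal.
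\end{abstract}

\begin{keyword}
Bayesian abstract fuzzy economy \sep measure space of agents \sep random fixed point \sep random variational inequality \sep Harsanyi $\varepsilon$-equilibrium
\end{keyword}

\end{frontmatter}

AMS Subject Classification: 47H40, 47H10, 58E35, 91A27, 91B50.

\section{INTRODUCTION}

Abstract economies go back to Debreu [6]. Yannelis [16] treated them with asymmetric information and a continuum of agents, and Patriche [12] gave a version with a measure space of agents whose constraints and preferences are fuzzy sets in the sense of Zadeh [17]. The equilibrium theorem, the quasi-variational inequalities and the random fixed point theorems stated in [12] share one conclusion. There is a strategy profile $x$ such that, for almost every agent $t$ and state $\omega$, the action $x(t,\omega)$ lies in a prescribed cut of the constraint $A(t,\omega,x)$.

The proofs need these cuts to be upper semicontinuous in $x$ for the weak topology of $L_1$. The same topology is used in [16] and in the recent work of Bhowmik and Yannelis [5]. Balder [3] showed how restrictive it is for preferences on a continuum of agents. It is restrictive for constraints too. A rapidly oscillating profile is weakly close to its local average, so in general a constraint cannot even respond to the agent's expectation of the squared mean action.

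We determine how much of the conclusion survives when constraints respond to such expectations. We take a standard Borel probability space of agents, a common convex, weakly compact action set $C$ in a separable Banach space, and a constant cut level. An agent's constraint depends on her signal and on her conditional expectation of a bounded continuous statistic of the realized mean action. Its cuts are non-empty, closed, convex and upper semicontinuous in that expectation. Theorem~\ref{main} states that
\[
\sup_{\text{economies}}\ \inf_{x}\ \iint \dist\big(x(t,\omega),\ \text{cut of }A(t,\omega,x)\big)=(1-\alpha)\rad C,
\]
where $\alpha$ is the largest mass of a single agent. The supremum ranges over information structures as well as constraints. An agent who ignores her information and plays the centre of $C$ has error at most $\rad C$. Thus, in the worst case, one agent can be satisfied and the others do no better on average than this blind choice. For an atomless space of agents, nothing better than the blind choice can be guaranteed.

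As applications, we find the exact worst-case gap of the corresponding random variational inequalities on a simplex (Theorem~\ref{vi}), and we treat ordinary Bayesian games. With finitely many players, $m$ actions each and payoffs in $[0,1]$, uniform mixing is always a Harsanyi (ex ante) $(1-1/m)$-equilibrium. Theorem~\ref{games} shows that no smaller constant can be guaranteed when the number of players is unrestricted.

Non-existence itself is known. Milgrom and Weber [11] proved existence under absolutely continuous information. Without that assumption, Simon [13] found a game with no measurable equilibrium, and Hellman [9] found one with no measurable interim $\varepsilon$-equilibrium for small $\varepsilon$. The closest work is that of Simon and Tomkowicz. In [14] they give a game with three players, two actions each and payoffs running up to $2000$, which has no Harsanyi $\frac1{1000}$-equilibrium. In [15] they give a convex-valued colouring rule and a two-player game without $\varepsilon$-solutions for small $\varepsilon$, even for invariant finitely additive extensions of the measure. We replace these small constants by the optimal ones, though for games we need many players and we consider only countably additive measures. In complexity theory, the analogous threshold $1/2$ for two-action graphical games is due to Deligkas, Fearnley, Hollender and Melissourgos [7]. General Lipschitz maps without approximate fixed points are classical [8], [10], but they need not arise from agents' beliefs.

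Our construction borrows from [14] the use of a randomly labelled tree as a signal, and the idea of a rule which amplifies the uncertainty left by finitely many levels of the tree. The resampling of deep labels is the bivariate device of Aldous and Bandyopadhyay [1]. What we add is a continuous rule whose output is almost uncorrelated with every function that looks no deeper into the tree than its input does, together with information structures that impose this rule on nearly all agents at once.

Section 2 fixes the notation. Section 3 presents the model, the construction and the main theorem. Section 4 contains the applications, and the Appendix lists the standard results that we use.

\section{NOTATION AND DEFINITIONS}

We write $[m]=\{1,\dots,m\}$. The simplex of probability vectors in $\R^m$ is $\Delta_m$, and its vertices are $e_1,\dots,e_m$. The integer part $\lfloor b\rfloor$ of a vector is taken coordinatewise.

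Throughout, $(T,\tau,\nu)$ is a standard Borel probability space of agents, and
\[
\alpha=\max_{t\in T}\nu(\{t\}).
\]
We let $Y$ be a real separable Banach space and $C\subset Y$ a non-empty, convex, weakly compact set of diameter $D$. Continuity and semicontinuity involving $C$ refer to its weak topology. This topology is compact and metrizable, and it has the same Borel sets as the norm topology. Distances refer to the norm.

\begin{definition}
The \emph{Chebyshev radius} of $C$ is $\rad C=\min_{y\in C}\sup_{c\in C}\|y-c\|$. A point attaining the minimum is a \emph{centre} of $C$.
\end{definition}

A centre exists because the norm is weakly lower semicontinuous.

\begin{definition}
A \emph{fuzzy set} on $Y$ is a function $A:Y\to[0,1]$, and $\mathfrak F(Y)$ is the family of all of them. For $a\in(0,1]$, the \emph{$a$-cut} of $A$ is $(A)_a=\{y:A(y)\ge a\}$. An ordinary set is identified with its indicator function.
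\end{definition}

The first lemma describes the radius by finitely many linear functionals.

\begin{lemma}\label{witness}
Let $D>0$ and $\delta>0$. There are points $c_1,\dots,c_m\in C$, a vector $\pi\in\Delta_m$ and a continuous affine map $L:Y\to\R^m$ with $L(C)\subset[0,1]^m$ such that, for all $y\in C$ and $z\in[m]$,
\[
\|y-c_z\|\ge D\,(2L_z(y)-1),\qquad D\,(2\langle L(y),\pi\rangle-1)\ge\rad C-\delta .
\]
\end{lemma}

\begin{proof}
Put $R=\rad C-\delta$. The weakly open sets $\{y:\varphi(y-c)>R\}$, with $c\in C$ and $\varphi$ in the dual unit ball, cover $C$. Choose a finite subcover, given by pairs $(c_z,\varphi_z)$, $z\in[m]$. The convex set $\{(\varphi_z(y-c_z))_{z}:y\in C\}$ is disjoint from $(-\infty,R]^m$. A non-zero vector separating them, with the smaller values on $(-\infty,R]^m$, has non-negative coordinates. Normalizing it gives $\pi\in\Delta_m$ with $\sum_z\pi_z\varphi_z(y-c_z)\ge R$ on $C$. Take $L_z(y)=\frac12+\varphi_z(y-c_z)/(2D)$.
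\end{proof}

\section{THE WORST-CASE ERROR IN BAYESIAN ABSTRACT FUZZY ECONOMIES}

\subsection{THE MODEL WITH BELIEFS ABOUT THE MEAN ACTION}

\begin{definition}\label{model}
An \emph{interim fuzzy economy} with agents $(T,\tau,\nu)$ and action set $C$ consists of:

1) a standard Borel probability space $(\Omega,\mathcal F,\mu)$ of states;

2) a standard Borel space $\Sigma$ and a Borel signal map $s:T\times\Omega\to\Sigma$, where $s(t,\cdot)$ generates the private information $\mathcal F_t$ of agent $t$;

3) a bounded Borel \emph{statistic} $f:T\times\Omega\times C\to\R^d$, for some $d$, which is continuous in its last variable;

4) a fuzzy mapping $\Gamma:T\times\Sigma\times\R^d\to\mathfrak F(Y)$ and a level $a\in(0,1]$ such that

\quad(a) the correspondence $(t,\sigma,b)\mapsto(\Gamma(t,\sigma,b))_a$ has a Borel graph;

\quad(b) for each $(t,\sigma)$, it is upper semicontinuous in $b$, and its values are non-empty closed convex subsets of $C$.
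\end{definition}

A \emph{profile} is a map $x(t,\omega)=\xi(t,s(t,\omega))$, where $\xi:T\times\Sigma\to C$ is Borel. Its \emph{mean action} and the agents' \emph{beliefs} are
\[
\bar x(\omega)=\int_T x(t,\omega)\,d\nu(t)\in C,\qquad
\beta_x(t,\omega)=\E\big[f(t,\cdot,\bar x(\cdot))\mid\mathcal F_t\big](\omega).
\]
We use the jointly measurable version of $\beta_x$ obtained by conditioning on $(t,s(t,\omega))$ under $\nu\otimes\mu$. The fuzzy constraint of agent $t$ is
\[
A(t,\omega,x)=\Gamma\big(t,s(t,\omega),\beta_x(t,\omega)\big).
\]
For a given profile, each agent therefore knows her own constraint.

\begin{definition}
The \emph{error} of a profile $x$ is
\[
\err(x)=\int_{T\times\Omega}\dist\big(x(t,\omega),(A(t,\omega,x))_a\big)\,d(\nu\otimes\mu).
\]
\end{definition}

The integrand is measurable for the completed measure by the projection theorem (see Appendix). We have $\err(x)=0$ exactly when $x(t,\omega)\in(A(t,\omega,x))_a$ almost everywhere. This is the random fixed point property of [12], and it is also the first condition in the definition of a Bayesian fuzzy equilibrium there. Our lower bounds thus apply whatever the preferences are, and we omit preferences from the model.

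A single agent of positive mass can always be satisfied.

\begin{lemma}\label{atom}
Suppose that $\nu(\{t_0\})=\alpha>0$, and let $y_0\in C$. Every interim fuzzy economy has a profile $x$ such that $x(t,\cdot)=y_0$ for $t\ne t_0$, and $x(t_0,\omega)\in(A(t_0,\omega,x))_a$ $\mu$-a.e.
\end{lemma}

\begin{proof}
Let $\mu_\sigma$ be a regular conditional distribution of $\omega$ given $s(t_0,\omega)=\sigma$, and put
\[
B(\sigma,y)=\int_\Omega f\big(t_0,\omega,\alpha y+(1-\alpha)y_0\big)\,d\mu_\sigma(\omega).
\]
This map is Borel, and it is continuous in $y\in C$. Hence the set
\[
\{(\sigma,y)\in\Sigma\times C:\ y\in(\Gamma(t_0,\sigma,B(\sigma,y)))_a\}
\]
is Borel, and each of its $\sigma$-sections is non-empty by the Fan--Glicksberg theorem. Aumann's theorem gives a Borel map $\xi_0:\Sigma\to C$ which selects from these sections almost everywhere for the law of $s(t_0,\cdot)$. Let $t_0$ use $\xi_0$, and let all other agents play $y_0$. Then $\beta_x(t_0,\omega)=B(\sigma,\xi_0(\sigma))$ $\mu$-a.e., where $\sigma=s(t_0,\omega)$, and the claim follows.
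\end{proof}

\subsection{A RULE ON A RANDOM TREE}\label{tree}

Fix integers $m,d\ge1$, a vector $\pi\in\Delta_m$ and $\delta\in(0,1)$. Put
\[
\epsilon=\frac{\delta}{3\sqrt m},\qquad \kappa=\frac{\delta}{3d},
\]
and let $r$ be the least even integer with $r\ge9\epsilon^{-6}$.

A \emph{label} is a pair $(\theta,h)$, with $\theta\in[0,1)^d$ and $h:\mathbb Z^d\to[m]$. In a random label, $\theta$ is uniform, each value of $h$ has law $\pi$, and all these variables are independent. Let $\Sigma$ be the space of families $\sigma=(\sigma_w)$ of labels, indexed by the finite words $w$ over $[r]$. Let $\PP$ be the measure under which they are independent random labels. The label of the empty word is the \emph{root label}. The \emph{subtree} $\sigma^w\in\Sigma$ is defined by $(\sigma^w)_{w'}=\sigma_{ww'}$. Every subtree has law $\PP$, and the root label and $\sigma^1,\dots,\sigma^r$ are independent.

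For $\sigma$ with root label $(\theta,h)$ and for $b\in\R^d$, define
\[
g(\sigma,b)=\kappa^{-d}\int_{[0,\kappa]^d}e_{h(\lfloor b+\theta+\zeta\rfloor)}\,d\zeta\ \in\Delta_m .
\]
This map is Borel. The symmetric difference of the cubes $b+[0,\kappa]^d$ and $b'+[0,\kappa]^d$ has volume at most $2\kappa^{d-1}\|b-b'\|_1$, so
\begin{equation}\label{lip}
\|g(\sigma,b)-g(\sigma,b')\|_1\le\frac2\kappa\,\|b-b'\|_1 .
\end{equation}
For a Borel map $v$ from $\Sigma$ to a finite-dimensional unit cube, put
\[
b_v(\sigma)=\sum_{j=1}^r(-1)^j\,v(\sigma^j).
\]
When the cube is $[0,1]^d$, put also $G_v(\sigma)=g(\sigma,b_v(\sigma))$.

Let $\mathcal B_n$ be generated by the labels of the words of length less than $n$, so that $\mathcal B_0$ is trivial.

\begin{definition}
The \emph{depth} $\dep(v)$ is the least $n\ge0$ such that every coordinate $v_l$ of $v$ satisfies $\E\big(v_l-\E[v_l\mid\mathcal B_n]\big)^2\le\epsilon^2$.
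\end{definition}

These mean square errors decrease to $0$ by martingale convergence. Hence the depth is finite, and it is the largest of the depths of the coordinates.

\begin{lemma}\label{rule}
Let $u:\Sigma\to[0,1]^m$ and $v:\Sigma\to[0,1]^d$ be Borel.

(a) $G_v$ is a vertex of $\Delta_m$ with probability at least $1-\delta$.

(b) If $\dep(u)\le\dep(v)$, then $|\E\langle u,G_v-\pi\rangle|\le\delta$.
\end{lemma}

\begin{proof}
Let $(\theta,h)$ be the root label, $Q=\lfloor b_v+\theta\rfloor$ and $z=h(Q)$. Since $Q$ is independent of $h$, the index $z$ has law $\pi$. Since $\theta$ is independent of $b_v$, the fractional part of $b_v+\theta$ is uniform on $[0,1)^d$. If all its coordinates are below $1-\kappa$, then $G_v=e_z$. Thus
\begin{equation}\label{pure}
\PP(G_v\ne e_z)\le d\kappa=\delta/3,
\end{equation}
which proves (a).

Let $n=\dep(v)$ and $q=\E[e_z\mid\mathcal B_n]$. We claim that
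\begin{equation}\label{unpred}
\E\|q-\pi\|_2^2\le\epsilon^2 .
\end{equation}
For $n=0$ we have $q=\pi$. Suppose that $n\ge1$. Obtain $\sigma'$ from $\sigma$ by resampling independently all labels of words of length at least $n$. Let $Q'$ and $z'$ be the corresponding variables for $\sigma'$. Given $\mathcal B_n$, the indices $z$ and $z'$ are independent with law $q$. As $\E q=\pi$, this gives
\[
\E\|q-\pi\|_2^2=\PP(z=z')-\|\pi\|_2^2 .
\]
The two trees have the same root label, and $(Q,Q')$ is independent of $h$. The values of $h$ at two different points agree with probability $\|\pi\|_2^2$. Therefore
\begin{equation}\label{coll}
\E\|q-\pi\|_2^2\le\PP(Q=Q').
\end{equation}

By the minimality of $n$, there is a coordinate $l$ with $\E(v_l-\E[v_l\mid\mathcal B_{n-1}])^2>\epsilon^2$. Put
\[
X_j=(-1)^j\big(v_l(\sigma^j)-v_l(\sigma'^{\,j})\big),\qquad j\in[r].
\]
The pairs $(\sigma^j,\sigma'^{\,j})$ are independent. In each pair, the second tree is obtained from the first by resampling the labels of words of length at least $n-1$. So the $X_j$ are independent, symmetric and identically distributed, with $|X_j|\le1$ and variance
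\[
\varrho^2=2\,\E\big(v_l-\E[v_l\mid\mathcal B_{n-1}]\big)^2>\epsilon^2 .
\]
If $Q=Q'$, then $|\sum_jX_j|<1$. Since $\E|X_j|^3\le\varrho^2$, the Berry--Esseen theorem gives
\[
\PP(Q=Q')\le\frac{2}{\sqrt{2\pi_0}\,\varrho\sqrt r}+\frac{2}{\varrho\sqrt r}\le\frac{3}{\epsilon\sqrt r}\le\epsilon^2,
\]
where $\pi_0=3.14\ldots$. Together with (\ref{coll}), this proves (\ref{unpred}).

Now let $\hat u=\E[u\mid\mathcal B_n]$. As $\dep(u)\le n$, we have $\E\|u-\hat u\|_2^2\le m\epsilon^2$. Moreover $\E\hat u=\E u$, so
\[
\E\langle u,e_z-\pi\rangle=\E\langle u-\hat u,e_z\rangle+\E\langle\hat u,q-\pi\rangle .
\]
By the Cauchy--Schwarz inequality, (\ref{unpred}) and $\|\hat u\|_2\le\sqrt m$, each term on the right has absolute value at most $\sqrt m\,\epsilon=\delta/3$. Finally $|\langle u,G_v-e_z\rangle|\le1$, so by (\ref{pure}) replacing $e_z$ with $G_v$ changes the left side by at most $\delta/3$.
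\end{proof}

The next lemma divides the agents into blocks. It lets each block recover, from its beliefs about the mean action, the input that the rule needs from all the other blocks. A block can then correlate with its own target only if its strategy is strictly deeper than those of all the others.

For a Borel set $T'\subset T$ of positive measure, $\E_{T'}$ denotes the average over $T'\times\Omega$ with respect to $\nu\otimes\mu$.

\begin{lemma}\label{blocks}
Let $T_1,\dots,T_N$ be a Borel partition of $T$ into sets of positive measure. Let $L:Y\to\R^m$ be continuous and affine with $L(C)\subset[0,1]^m$, let $\pi\in\Delta_m$ and let $\delta\in(0,1)$. Construct $\Sigma$ and $g$ as above, with $d=mN$. There are data 1)--3) of Definition~\ref{model}, with signal space $\Sigma$, such that the map
\[
F_x(t,\omega)=g\big(s(t,\omega),\beta_x(t,\omega)\big)
\]
has the following properties for every profile $x$:

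(a) $\E_{T_i}\mathbf 1\{F_x\text{ is not a vertex}\}\le\delta$ for every $i$;

(b) $|\E_{T_i}\langle L(x),F_x-\pi\rangle|\le\delta$ for every $i$ with at most one exception.

Moreover, $x\mapsto F_x$ is Lipschitz for the $L_1(\nu\otimes\mu)$ norms.
\end{lemma}

\begin{proof}
Write $\nu_i=\nu(T_i)$. Let $\Omega=\Sigma\times[N]\times[r]$, with the product of $\PP$ and the uniform measures. In the state $\omega=(\sigma,k,j)$, put
\[
s(t,\omega)=\begin{cases}\sigma^j&\text{if }t\in T_k,\\ \sigma&\text{if }t\notin T_k.\end{cases}
\]
Every agent's signal has law $\PP$. View $\R^d$ as $(\R^m)^N$. If $t\in T_k$, let $f(t,\omega,y)=0$. If $t\notin T_k$, let the $k$-th component of $f(t,\omega,y)$ be
\[
(-1)^j\,\frac{Nr}{\nu_k}\,L(y),
\]
and let the other components be $0$.

Fix a profile $x$, given by $\xi$, and define $u_i:\Sigma\to[0,1]^m$ by
\[
u_i(\sigma)=\frac1{\nu_i}\int_{T_i}L(\xi(t,\sigma))\,d\nu(t).
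\]
Since $L$ is affine and continuous,
\begin{equation}\label{mean}
L\big(\bar x(\sigma,k,j)\big)=\nu_k\,u_k(\sigma^j)+\sum_{k'\ne k}\nu_{k'}\,u_{k'}(\sigma).
\end{equation}
Let $t\in T_i$ and $k\ne i$. The $k$-th component $f_k$ of the statistic vanishes unless the second coordinate of the state is $k$, and in those states $t$ observes $\sigma$. For every bounded Borel function $\phi$ on $\Sigma$ we therefore have
\begin{align*}
\int_\Omega f_k(t,\omega,\bar x(\omega))\,\phi(s(t,\omega))\,d\mu
&=\frac1{\nu_k}\sum_{j=1}^r(-1)^j\,\E\big[L(\bar x(\sigma,k,j))\,\phi(\sigma)\big]\\
&=\E[\,b_{u_k}\,\phi\,].
\end{align*}
Here the last sum in (\ref{mean}) cancels, because it does not depend on $j$ and $r$ is even. Let $v^{(i)}:\Sigma\to[0,1]^d$ have components $u_k$ for $k\ne i$, and $i$-th component $0$. Since $s(t,\cdot)$ has law $\PP$, we have shown that, almost everywhere on $T_i\times\Omega$,
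\[
\beta_x(t,\omega)=b_{v^{(i)}}(s(t,\omega)),\qquad F_x(t,\omega)=G_{v^{(i)}}(s(t,\omega)).
\]
Now (a) follows from Lemma~\ref{rule}(a). By Fubini's theorem,
\[
\E_{T_i}\langle L(x),F_x-\pi\rangle=\E\langle u_i,G_{v^{(i)}}-\pi\rangle .
\]
We have $\dep(v^{(i)})\ge\dep(u_k)$ for all $k\ne i$. So the inequality $\dep(u_i)\le\dep(v^{(i)})$ can fail only if $u_i$ is strictly deeper than every other $u_k$. This happens for at most one $i$, and (b) follows from Lemma~\ref{rule}(b).

Finally, averaging over agents and conditioning are contractions in $L_1$, the statistic is uniformly norm-Lipschitz in $y$, and $g$ satisfies (\ref{lip}). Hence $x\mapsto F_x$ is Lipschitz.
\end{proof}

\subsection{THE EXACT VALUE OF THE ERROR}

We can now prove the main result.

\begin{theorem}\label{main}
Let $(T,\tau,\nu)$ be a standard Borel probability space whose largest point mass is $\alpha$. Let $C$ be a non-empty, convex, weakly compact subset of a separable Banach space.

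i) Every interim fuzzy economy has a profile with $\err(x)\le(1-\alpha)\rad C$.

ii) Let $\eta>0$, and let $T_1,\dots,T_N$ be a Borel partition of $T$ into sets of positive measure. There is an interim fuzzy economy with single-valued constraints $A(t,\omega,x)=\{\Phi_x(t,\omega)\}$, where $x\mapsto\Phi_x$ is Lipschitz for the $L_1$ norm, such that every profile satisfies
\[
\E_{T_i}\|x-\Phi_x\|\ge\rad C-\eta
\]
for every $i$ with at most one exception.

iii) Consequently,
\[
\sup\ \inf_x\ \err(x)=(1-\alpha)\rad C,
\]
where the supremum is over all interim fuzzy economies with these agents and this action set. The supremum over the economies constructed in ii) is the same.
\end{theorem}

\begin{proof}
i) Let $y_0$ be a centre of $C$. Every cut is a non-empty subset of $C$, so its distance from $y_0$ is at most $\rad C$. If $\alpha=0$, take the constant profile $y_0$. Otherwise take the profile of Lemma~\ref{atom}.

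ii) We may assume that $D>0$. Choose $\delta\in(0,1)$ with $(1+3D)\delta\le\eta$. Take $c_z$, $\pi$ and $L$ from Lemma~\ref{witness}, and then the data of Lemma~\ref{blocks}. Put
\[
\Gamma(t,\sigma,b)=\Big\{\sum_{z=1}^m g_z(\sigma,b)\,c_z\Big\},
\]
with any level $a$. Condition 4) holds, and $\Phi_x=\sum_z(F_x)_z\,c_z$ is Lipschitz in $x$. We have, pointwise,
\[
\|x-\Phi_x\|\ \ge\ D\big(2\langle L(x),F_x\rangle-1\big)-D\,\mathbf 1\{F_x\text{ is not a vertex}\}.
\]
Indeed, when $F_x=e_z$ this is the first inequality of Lemma~\ref{witness}, and otherwise the right side is at most $0$. Average over a block which is not exceptional in Lemma~\ref{blocks}(b). Using the second inequality of Lemma~\ref{witness}, we get
\[
\E_{T_i}\|x-\Phi_x\|\ge D\big(2\,\E_{T_i}\langle L(x),\pi\rangle-1\big)-3D\delta\ge\rad C-(1+3D)\delta .
\]

iii) The upper bound is i). For the lower bound we may assume that $\alpha<1$ and $\rad C>0$. Let $0<\eta<\min\{1-\alpha,\rad C\}$. There is a finite Borel partition of $T$ into sets of positive measure at most $\alpha+\eta$. To obtain one, take finitely many atoms as separate blocks so that the remaining atoms have total mass at most $\eta$, put those in one block, divide the atomless part into small pieces, and merge null blocks into others. For this partition, ii) gives an economy in which
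\[
\err(x)\ge(1-\alpha-\eta)(\rad C-\eta)
\]
for every $x$. Let $\eta\to0$.
\end{proof}

With a single agent, the fixed point conclusion of [12] therefore remains true in this model. With $N$ agents of equal mass, the worst-case error is $(1-1/N)\rad C$. Already with two agents, the error of one or the other can be forced arbitrarily close to $\rad C$.

For an atomless space of agents, lowering the cut level does not rescue the conclusion even for a fixed positive fraction of agents and states.

\begin{corollary}
Let $\nu$ be atomless, $a\in(0,1]$ and $\eta>0$. For all large $m$ there is an interim fuzzy economy with action set $\Delta_m$ and level $a$, whose cuts are closed balls of $\Delta_m$ of total variation radius $1-a$, such that every profile satisfies
\[
(\nu\otimes\mu)\{(t,\omega):x(t,\omega)\in(A(t,\omega,x))_a\}\le\eta .
\]
\end{corollary}

\begin{proof}
Give $\R^m$ the norm $\|\cdot\|=\frac12\|\cdot\|_1$. On $\Delta_m$ we have $\|y-e_z\|=1-y_z$, so $\rad\Delta_m=1-1/m$. By Theorem~\ref{main} iii), one of the economies of part ii) has $\E_T\|x-\Phi_x\|\ge1-2/m$ for all $x$. Replace its constraint by the fuzzy set with membership $1-\|y-\Phi_x(t,\omega)\|$ for $y\in\Delta_m$, and $0$ elsewhere. The cuts are balls whose centres are Borel in $(\sigma,b)$ and continuous in $b$, so condition 4) holds. The mean membership of $x(t,\omega)$ is at most $2/m$. By Markov's inequality, the set in question has measure at most $2/(ma)$.
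\end{proof}

\section{RANDOM VARIATIONAL INEQUALITIES AND BAYESIAN GAMES}

The random quasi-variational inequalities of [12] ask for a profile which meets its constraint and satisfies $\psi(t,\omega,x,y)\le0$ for all $y$ in the cut. When $\psi$ depends on beliefs, the same obstruction appears even if the constraint is constant and $\psi$ is affine in $y$.

Let $C=\Delta_m$. Consider data 1)--3) of Definition~\ref{model}, and a Borel map $\gamma:T\times\Sigma\times\R^d\to[0,1]^m$ which is continuous in its last variable. Put
\begin{align*}
\psi(t,\omega,x,y)&=\big\langle\gamma(t,s(t,\omega),\beta_x(t,\omega)),\ y-x(t,\omega)\big\rangle,\\
\gap(x)&=\int_{T\times\Omega}\ \max_{y\in\Delta_m}\psi(t,\omega,x,y)\,d(\nu\otimes\mu).
\end{align*}
A profile solves the inequality exactly when its gap is $0$.

\begin{theorem}\label{vi}
Let $(T,\tau,\nu)$ be a standard Borel probability space whose largest point mass is $\alpha$, and let $m\ge2$. The supremum of $\inf_x\gap(x)$ over all the inequalities just described is $(1-\alpha)(1-1/m)$.
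\end{theorem}

\begin{proof}
Let $\pi$ be the uniform vector. For $c\in[0,1]^m$ we have $\max_zc_z-\langle c,\pi\rangle\le1-1/m$. If $\alpha=0$, the constant profile $\pi$ gives the upper bound. If $\alpha>0$, let $\Gamma(t,\sigma,b)$ be the set of maximizers of $\langle\gamma(t,\sigma,b),\cdot\rangle$ on $\Delta_m$. It satisfies condition 4), and Lemma~\ref{atom} with $y_0=\pi$ gives the upper bound.

For the lower bound, let $\alpha<1$ and let $\delta>0$ be small. Apply Lemma~\ref{blocks} with $L$ the identity, with this $\pi$, and with blocks of measure at most $\alpha+\delta$. Take $\gamma(t,\sigma,b)=g(\sigma,b)$. Then
\[
\max_y\psi(t,\omega,x,y)\ge\mathbf 1\{F_x\text{ is a vertex}\}-\langle x,F_x\rangle .
\]
Since $\langle x,\pi\rangle=1/m$, the average of the right side over a non-exceptional block is at least $1-1/m-2\delta$. The left side is non-negative everywhere. Hence $\gap(x)\ge(1-\alpha-\delta)(1-1/m-2\delta)$ for all $x$.
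\end{proof}

In the preceding results, a nonlinear function is applied to a conditional expectation. We now show that the constant $1-1/m$ also arises when agents simply maximize the expectation of a bounded payoff.

\begin{definition}
A \emph{Bayesian game} with $N$ players and $m$ actions consists of a probability space $(\Omega,\mathcal F,\mu)$, measurable signals $s_i:\Omega\to\Sigma$ into a standard Borel space, and measurable payoffs $U_i:\Omega\times[m]^N\to[0,1]$. A strategy is a Borel map $\xi_i:\Sigma\to\Delta_m$. Given $\omega$, the players draw their actions independently from the laws $\xi_i(s_i(\omega))$. The \emph{regret} $R_i(\xi)$ is the supremum of the gains in ex ante expected payoff that player $i$ can obtain by changing her strategy. The profile $\xi$ is a \emph{Harsanyi $\varepsilon$-equilibrium} if $R_i(\xi)\le\varepsilon$ for all $i$.
\end{definition}

\begin{theorem}\label{games}
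Let $m\ge2$.

i) In every Bayesian game with $m$ actions and payoffs in $[0,1]$, uniform mixing is a Harsanyi $(1-1/m)$-equilibrium.

ii) For every $\eta\in(0,1)$ and all $N\ge N_0(m,\eta)$, there is such a game with $N$ players in which every strategy profile satisfies
\[
\frac1N\sum_{i=1}^NR_i(\xi)\ge1-\frac1m-\eta .
\]

Thus $1-1/m$ is the least $\varepsilon$ for which all such games, with any finite number of players, have a Harsanyi $\varepsilon$-equilibrium.
\end{theorem}

\begin{proof}
i) Every mixed action is at most $m$ times the uniform one, coordinatewise. As payoffs are non-negative, uniform mixing earns at least $1/m$ of the payoff of any deviation, and that payoff is at most $1$.

ii) Use the construction of Section~\ref{tree} with $d=m$, with $\pi$ uniform and with $\delta=\eta/4$. Let $H=\lceil1/\delta\rceil$ and
\[
p_n=\frac1{(H+1)\,r^n},\qquad 0\le n\le H.
\]
A state is $(\sigma,w_1,\dots,w_N)$, with independent components. The tree $\sigma$ has law $\PP$. Each $w_i$ is a word of length at most $H$, equal to $w$ with probability $p_{|w|}$. Player $i$ observes only $s_i=\sigma^{w_i}$, which has law $\PP$.

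Let the actions be $y_1,\dots,y_N\in[m]$. If $|w_i|<H$, put
\[
B_i=\frac1{N\,p_{|w_i|+1}}\sum_{j=1}^r(-1)^j\sum_{k:\,w_k=w_ij}e_{y_k},\qquad Z_i=g(s_i,B_i).
\]
If $|w_i|=H$, put $Z_i=0$. The payoff of player $i$ is $\langle e_{y_i},Z_i\rangle\in[0,1]$. Note that $Z_i$ does not depend on $y_i$.

Fix a profile $\xi$, and let $u=\frac1N\sum_k\xi_k$. We first show that $Z_i$ is close to $G_u(s_i)$. Condition on $\sigma$ and on $w_i=w$, where $|w|<H$, and write $p=p_{|w|+1}$. The vectors
\[
\sum_{j=1}^r(-1)^j\,\mathbf 1\{w_k=wj\}\,e_{y_k},\qquad k\ne i,
\]
are then independent. The $k$-th has mean $p\,b_{\xi_k}(s_i)$, and each of its coordinates has second moment at most $rp$. So $B_i$ has conditional mean $b_u(s_i)-\frac1Nb_{\xi_i}(s_i)$, and each of its coordinates has conditional variance at most $r/(Np)$. Since $\|b_{\xi_i}\|_1\le r$ and $p\ge p_H$, the conditional expectation of $\|B_i-b_u(s_i)\|_1$ is at most
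\[
\frac rN+m\sqrt{\frac r{Np_H}} .
\]
Choose $N_0$ so that this is at most $\kappa\delta/2$ for $N\ge N_0$. The choice does not depend on $\xi$. The event $|w_i|=H$ has probability $1/(H+1)\le\delta$, and on it $\|Z_i-G_u(s_i)\|_1=1$. By (\ref{lip}),
\begin{equation}\label{close}
\E\|Z_i-G_u(s_i)\|_1\le2\delta .
\end{equation}

Let player $i$ deviate to the strategy $G_u$. This does not change the joint law of the state and $Z_i$, and given the state her action is independent of $Z_i$. All coordinates of $G_u-\xi_i$ lie in $[-1,1]$. Hence, by (\ref{close}) and Lemma~\ref{rule}(a),
\begin{align*}
R_i(\xi)&\ge\E\big\langle G_u(s_i)-\xi_i(s_i),\,Z_i\big\rangle\\
&\ge\E\|G_u\|_2^2-\E\langle\xi_i,G_u\rangle-2\delta\ \ge\ 1-3\delta-\E\langle\xi_i,G_u\rangle .
\end{align*}
The average regret is thus at least $1-3\delta-\E\langle u,G_u\rangle$. Lemma~\ref{rule}(b) with $v=u$ gives $\E\langle u,G_u\rangle\le1/m+\delta$, and $4\delta=\eta$.
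\end{proof}

\begin{remark}
In these games the signals are independent and identically distributed given $\sigma$. Replacing each payoff by its conditional expectation given $(s_1,\dots,s_N)$ changes no expected payoff. So Theorem~\ref{games} also holds for games whose payoffs depend only on types and actions.
\end{remark}

\begin{remark}
The proof gives $N_0\le\exp\big(O(\eta^{-1}\log(m/\eta))\big)$. We do not determine the best constant for Bayesian games with a fixed number of players. Theorems~\ref{main} and~\ref{vi} are exact for every fixed space of agents.
\end{remark}

\section{APPENDIX}

We record the standard results used above. The first three can be found in [2].

\begin{theorem}[Projection theorem]
Let $S$ and $S'$ be standard Borel spaces. The projection onto $S$ of a Borel subset of $S\times S'$ is measurable for the completion of every Borel probability measure on $S$.
\end{theorem}

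\begin{theorem}[Aumann's selection theorem]
Let $S$ and $S'$ be standard Borel spaces, let $\lambda$ be a Borel probability measure on $S$, and let $E\subset S\times S'$ be a Borel set whose sections over points of $S$ are all non-empty. There is a Borel map $\phi:S\to S'$ with $(\sigma,\phi(\sigma))\in E$ for $\lambda$-almost every $\sigma$.
\end{theorem}

\begin{theorem}[Fan--Glicksberg theorem]
Let $K$ be a non-empty compact convex subset of a locally convex Hausdorff space. Every upper semicontinuous correspondence from $K$ to $K$ with non-empty closed convex values has a fixed point.
\end{theorem}

\begin{theorem}[Berry--Esseen theorem; see {[4]} for the constant]
Let $X_1,\dots,X_r$ be independent and identically distributed, with mean $0$, variance $\varrho^2>0$ and a finite third absolute moment. The distribution function of $(X_1+\dots+X_r)/(\varrho\sqrt r)$ differs from the standard normal one by at most $\E|X_1|^3/(\varrho^3\sqrt r)$ at every point.
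\end{theorem}

\end{document}
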